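\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Velocity-free Distributed Average Tracking\\
for Double-integrator Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the velocity-free average tracking theorem
of Ghapani, Ren, Chen and Song (arXiv:1507.04780). As in that theorem, the
graph is connected and undirected, the input accelerations have bounded
differences, and the initial position and velocity sums match those of the
inputs. We use a Lyapunov function made of four squares, whose derivative is
computed exactly and leaves no quadratic cross term to estimate. All the
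original gains are covered and convergence is exponential. The original
spectral lower bound on the filter gain $\beta$ is replaced by the weaker
condition $\beta>\alpha$, where $\alpha$ is the position gain. We also show
that the second theorem of the same preprint, which concerns an algorithm
without correct initialization, is false as stated: for all positive gains,
that algorithm fails on constant inputs with nonzero average.
\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, every agent in a network holds a
time-varying signal and must follow the mean of all the signals while
interacting only with its neighbors. The problem and its uses in estimation
and coordination are surveyed in \cite{tutorial}.

Linear estimators such as those of \cite{freeman} generally leave a residual
error when the signals keep changing. Signum coupling removes this error for
signals with bounded derivatives \cite{CCR}, and it was adapted to
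double-integrator agents with relative velocity measurements in \cite{CRLC}.
Ghapani, Ren, Chen and Song \cite{GRCS}, following the preliminary report
\cite{GRC}, replaced all velocity measurements by a filter. Their main result,
\cite[Theorem 3.3]{GRCS}, is the subject of this paper. Later work treats
state-dependent gains with velocity feedback \cite{GRR}, velocity-free
tracking on unbalanced digraphs \cite{SSK}, and high-order sliding modes
\cite{AL}. Those works analyze other control laws, and we know of no later
simplification of the proof in \cite{GRCS}. Throughout, we refer to the arXiv
text \cite{GRCS}. According to its abstract, the journal version
\cite{journal} has a first algorithm with different hypotheses, and we make no
claim about that version.

The proof in \cite{GRCS} uses a quadratic form with a full $3\times3$ block
matrix. Its positivity is checked by a Schur complement. Its derivative is
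expanded into sixteen terms and bounded by a second block form, in which a
large filter gain must dominate a cross term. Convergence is then obtained
from $\mathbb L_2\cap\mathbb L_\infty$ estimates and Barbalat's lemma.

This paper makes two contributions. First, under the assumptions of
\cite[Theorem 3.3]{GRCS}, we replace that argument by the single identity
\eqref{identity}, which comes from two differences of squares. No matrix test
or cross-term estimate remains, and the admissible set of gains becomes
larger. Second, we show that the other theorem of the preprint,
\cite[Theorem 4.2]{GRCS}, fails for constant inputs with nonzero average.

Several ingredients are borrowed. The algorithm and the separation of
disagreement from the average are those of \cite{GRCS}. Dominating the inputs
by signum coupling goes back to \cite{CCR}. Adding a filter output to a
velocity error and summing squares is a familiar device in output feedback for
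mechanical systems \cite{Burg,Xian}, and the energy $x^TLx$ is standard in
second-order consensus \cite{Ren}. What is added here is the particular
function \eqref{V} and its exact derivative.

\emph{Notations:} $\one$ is the vector of $n$ ones, $\|\cdot\|$ is the
Euclidean norm, and $\|\cdot\|_1$ is the sum of the absolute values of the
entries. The function $\sgn$ acts on each entry. Time arguments are usually
omitted.

\section{Problem Statement}

There are $n\ge2$ agents and $n$ input signals in $\mathbb R^p$, with
\begin{equation}\label{agents}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad
\dot r_i=v_i^r,\qquad \dot v_i^r=a_i^r,\qquad i=1,\dots,n,
\end{equation}
where the $a_i^r$ are locally integrable. Symbols without the index $i$ denote
stacked vectors. The agents interact over an undirected graph $G$ with unit
weights. We write $N_i$ for the neighbors of $i$, $D$ for the vertex--edge
incidence matrix in any orientation, and $L=DD^T$ for the Laplacian. Thus
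$\one^TD=0$ and $\one^TL=0$.

\begin{assumption}\label{connected}
$G$ is connected.
\end{assumption}

Under this assumption $\zeta^TL\zeta=\|D^T\zeta\|^2$ vanishes only on
multiples of $\one$. Let $\lambda_2$ and $\lambda_n$ be the smallest and
largest positive eigenvalues of $L$. Diagonalizing $L$ gives
\begin{equation}\label{spectral}
\zeta^TL\zeta\ge\lambda_2\|\zeta\|^2,\qquad
\|L\zeta\|^2\ge\lambda_2\,\zeta^TL\zeta
\qquad\text{whenever }\one^T\zeta=0.
\end{equation}

We say that \emph{tracking is achieved} if, for every $i$,
\begin{equation}\label{goal}
x_i-\frac1n\sum_{j=1}^n r_j\to0,\qquad
v_i-\frac1n\sum_{j=1}^n v_j^r\to0\qquad\text{as }t\to\infty.
\end{equation}

The closed loops below are discontinuous, and solutions are taken in
Filippov's sense \cite{Filippov}. They are locally absolutely continuous and
satisfy the equations almost everywhere, with $\sgn0$ replaced by a value in
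$[-1,1]$. The same value appears in the filter and in the controller, and the
two ends of an edge use opposite values. Each right-hand side is the sum of a
linear function of the state, a bounded measurable term, and a locally
integrable function of time. Hence solutions exist from every initial state
and extend to $[0,\infty)$. Uniqueness is not needed.

\section{Velocity-free tracking from correct initial sums}

The first algorithm of \cite{GRCS} has filter states $\eta_i$ (written
$\upsilon_i$ there), filter outputs $w_i$, and positive gains
$\alpha,\beta,\gamma$:
\begin{align}
\dot\eta_i&=\sum_{j\in N_i}\bigl[(x_i-x_j)-\beta(w_i-w_j)
 -\gamma\sgn(w_i-w_j)\bigr]-a_i^r,\label{filter}\\
w_i&=\eta_i-\alpha\sum_{j\in N_i}(x_i-x_j),\label{output}\\
u_i&=\sum_{j\in N_i}\bigl[-\alpha(x_i-x_j)+\beta(w_i-w_j)
 +\gamma\sgn(w_i-w_j)\bigr]+a_i^r.\label{control}
\end{align}

\begin{assumption}\label{bounded}
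There is $\bar a>0$ with $\|a_i^r(t)-a_j^r(t)\|\le\bar a$ for all $i,j$ and
$t\ge0$.
\end{assumption}

\begin{assumption}\label{initial}
$\sum_i x_i(0)=\sum_i r_i(0)$ and $\sum_i v_i(0)=\sum_i v_i^r(0)$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{connected}, \ref{bounded} and \ref{initial} hold, and let
\begin{equation}\label{gains}
\alpha>\max\{1,1/\lambda_2\},\qquad \beta>\alpha,\qquad
\gamma\ge(n-1)\bar a.
\end{equation}
Then every solution of \eqref{agents}, \eqref{filter}--\eqref{control}
achieves tracking, whatever the initial filter state. The errors in
\eqref{goal} are $O(e^{-\rho t})$, where
\[
\rho=\min\bigl\{\theta^2,\ 1/\alpha,\ (\beta-\alpha)\lambda_2\bigr\},
\qquad \theta=1-1/\alpha .
\]
In particular, this holds for the gains of \cite[Theorem 3.3]{GRCS}, namely
\begin{equation}\label{oldgains}
\alpha>\max\Bigl\{1,\frac1{\lambda_2},\frac{\lambda_2+1}{2\lambda_2}\Bigr\},
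\quad
\beta>\frac{1+\alpha^4\lambda_n^2}{4\lambda_2(\alpha\lambda_2-1)(\alpha-1)},
\quad \gamma>(n-1)\bar a .
\end{equation}
\end{theorem}

\begin{proof}
Conditions \eqref{oldgains} imply \eqref{gains}, because they give
\[
\beta>\frac{\alpha^4\lambda_2^2}{4\lambda_2\cdot\alpha\lambda_2\,(\alpha-1)}
=\alpha\cdot\frac{\alpha^2}{4(\alpha-1)}\ge\alpha .
\]
So assume \eqref{gains}. The $p$ coordinates decouple, and we may take $p=1$.
With $s=\sgn(D^Tw)$ and $f=\gamma Ds+a^r$, the closed loop is
\begin{equation}\label{loop}
\dot x=v,\qquad \dot v=-\alpha Lx+\beta Lw+f,\qquad
\dot\eta=Lx-\beta Lw-f,\qquad w=\eta-\alpha Lx.
\end{equation}

First, we show that the agents approach their own average. Let
$M=I-\frac1n\one\one^T$, so that $ML=LM=L$, and put
\[
\xi_x=Mx,\quad \xi_v=Mv,\quad \xi_w=Mw,\quad y=Lx,\quad
q=M(v+\eta),\quad z=M(v+w).
\]
All these vectors have zero sum, and
\begin{equation}\label{differences}
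\alpha y=q-z,\qquad \xi_v=z-\xi_w .
\end{equation}
Adding the equations for $\dot v$ and $\dot\eta$ cancels $\beta Lw+f$. Since
$\dot y=L\xi_v$, we get
\[
\dot q=-(\alpha-1)y,\qquad
\dot z=-(\alpha-1)y-\alpha L\xi_v,\qquad
\dot\xi_w=y-\alpha L\xi_v-\beta L\xi_w-Mf .
\]
Define
\begin{equation}\label{V}
V=\tfrac12\bigl(\xi_x^TL\xi_x+\theta^{-1}\|q\|^2+\|z\|^2+\|\xi_w\|^2\bigr).
\end{equation}
Using $\theta^{-1}(\alpha-1)=1+(\alpha-1)$, we have almost everywhere
\[
\dot V=y^T(\xi_v+\xi_w-q)-(\alpha-1)\,y^T(q+z)
-\alpha(z+\xi_w)^TL\xi_v-\beta\,\xi_w^TL\xi_w-\xi_w^Tf .
\]
By \eqref{differences}, the first term is $-\alpha\|y\|^2$. The next two are
the differences of squares $-\theta(\|q\|^2-\|z\|^2)$ and
$-\alpha(z^TLz-\xi_w^TL\xi_w)$. Therefore
\begin{equation}\label{identity}
\boxed{\;\dot V=-\alpha\|L\xi_x\|^2-\theta\|q\|^2-z^T(\alpha L-\theta I)z
-(\beta-\alpha)\,\xi_w^TL\xi_w-\xi_w^Tf.\;}
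\end{equation}

We check that $\xi_w^Tf\ge0$. For every admissible value of $s$ we have
$\xi_w^TDs=\|D^Tw\|_1$. Summing along a path from $i$ to $j$ gives
$|w_i-w_j|\le\|D^Tw\|_1$, and averaging over $j$ gives
$|\xi_{wi}|\le\|D^Tw\|_1$. Since $\xi_w$ has zero sum,
\[
|\xi_w^Ta^r|=\Bigl|\sum_{i=2}^n\xi_{wi}\,(a_i^r-a_1^r)\Bigr|
\le(n-1)\bar a\,\|D^Tw\|_1\le\gamma\,\xi_w^TDs,
\]
as required.

Now \eqref{identity}, \eqref{spectral} and $\alpha\lambda_2>1$ yield
\[
\dot V\le-\xi_x^TL\xi_x-\theta\|q\|^2-\frac1\alpha\|z\|^2
-(\beta-\alpha)\lambda_2\|\xi_w\|^2\le-2\rho V .
\]
Hence $V(t)\le e^{-2\rho t}V(0)$. By \eqref{V} and \eqref{spectral}, the
vectors $\xi_x$ and $\xi_v=z-\xi_w$ are $O(e^{-\rho t})$.

Second, we identify the average. From \eqref{loop},
$\one^T\dot v=\one^Ta^r$. Integrating twice and using Assumption
\ref{initial} gives $\one^Tv=\one^Tv^r$ and $\one^Tx=\one^Tr$ at all times.
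So the entries of $\xi_x$ and $\xi_v$ are exactly the errors in \eqref{goal}.
\end{proof}

\begin{remark}
The equations for $z$ and $\xi_w$ contain the same term $-\alpha L\xi_v$, and
$\xi_v$ is the difference of these two variables. Giving them equal weight in
$V$ turns that term into a difference of squares. The pair $q,z$ does the same
for $-(\alpha-1)y$. In our variables, the function used in \cite{GRCS} is
\[
\tfrac12\bigl((2\alpha-1)\xi_x^TL\xi_x+2\xi_x^Tz+\|z\|^2
+(\alpha-1)\|\xi_w\|^2\bigr).
\]
Its derivative retains the cross term $\xi_w^T(I-\alpha^2L)\xi_v$, which is
the source of $\alpha^4\lambda_n^2$ in \eqref{oldgains}.
\end{remark}

\section{Failure of the algorithm proposed for arbitrary initialization}

The second algorithm of \cite{GRCS} uses the output \eqref{output}, a further
gain $\kappa>0$, and
\begin{align}
\dot\eta_i&=\sum_{j\in N_i}(x_i-x_j)-\beta w_i-\gamma\sgn w_i
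-\kappa r_i-\kappa v_i^r-a_i^r,\label{filter2}\\
u_i&=-\kappa(x_i-r_i)-\kappa(v_i-v_i^r)-\alpha\sum_{j\in N_i}(x_i-x_j)
+\beta w_i+\gamma\sgn w_i+a_i^r.\label{control2}
\end{align}
Theorem 4.2 of \cite{GRCS} asserts that, on a connected graph and with
suitable gains, this algorithm achieves tracking whenever $r_i$, $v_i^r$ and
$a_i^r$ are bounded. Constant inputs meet that hypothesis, so the next result
disproves the assertion.

\begin{theorem}\label{false}
Let $G$ be any undirected graph and let $\alpha,\beta,\gamma,\kappa>0$. If the
inputs $r_i$ are constant and $\sum_i r_i\ne0$, then no solution of
\eqref{agents}, \eqref{output}, \eqref{filter2}, \eqref{control2} achieves
tracking.
\end{theorem}

\begin{proof}
Work in a coordinate in which $c=\sum_i r_i\ne0$. Put $X=\sum_i x_i$,
$Y=\sum_i v_i$ and $W=\sum_i w_i=\sum_i\eta_i$. Summing over the agents gives
\[
\dot W=-\beta W-\gamma\sum_i\sgn w_i-\kappa c,\qquad
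\frac{d}{dt}(Y+W)=-\kappa(X+Y).
\]
The first equation is a stable linear equation with bounded forcing, so $W$ is
bounded. If tracking were achieved, then $X\to c$ and $Y\to0$. The second
equation would give $(Y+W)/t\to-\kappa c\ne0$, although $Y+W$ is bounded. This
is a contradiction.
\end{proof}

\begin{remark}
The last step of the argument in \cite{GRCS} treats $\sum_i\sgn w_i$ as a
vanishing input because $w\to0$. During sliding, this input need not vanish.
For constant inputs and $\gamma\ge\kappa\max_i\|r_i\|$, as the gain conditions
there require, $x=v=\eta=0$ is a solution. On it $w=0$, while $\sgn w_i$ takes
the value $-\kappa r_i/\gamma$. The first algorithm is unaffected, because its
signum terms cancel in the sum over the agents.
\end{remark}

\section{Example}

Take the path on ten vertices, for which $\lambda_2=2-2\cos(\pi/10)$ and
$\lambda_n=2+2\cos(\pi/10)$, and let $\alpha=20$. The lower bound on $\beta$
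in \eqref{oldgains} is about $3.4\times10^5$. Condition \eqref{gains} asks
only for $\beta>20$. With $\beta=21$ and $\gamma\ge9\bar a$, Theorem
\ref{main} gives the rate $\rho=1/20$ under Assumptions \ref{bounded} and
\ref{initial}.

\section{CONCLUSIONS}

The velocity-free tracking theorem of \cite{GRCS} follows from one exact
energy identity and a path estimate. On a connected undirected graph, with
bounded acceleration differences and correct initial sums, the proof covers
all the original gains and gives an explicit exponential rate. The second
algorithm of that preprint cannot track constant inputs with nonzero average,
whatever its positive gains.

\end{document}
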